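# Communication-Optimal Exact Consensus Is Hard to Design: A Tight Factor of Two on General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact consensus, or allreduce averaging, is a basic step of distributed training. Summing to a root and broadcasting the result takes at most twice the time that information needs to cross the network. The algorithm CECA removes this factor of two when any two agents can communicate. We ask whether an efficient design procedure can remove it on a network with connection constraints, whenever that network allows it. We show that none can unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrarily large constants $D$, it is NP-hard under randomized reductions to distinguish graphs on which $D$ row-stochastic gossip steps give the exact average from graphs on which $2D-8$ rounds are necessary. The lower bound allows unlimited memory, polynomially long messages and signed weights of any fixed polynomial magnitude. For unrestricted real weights we prove the same gap assuming that factoring is hard. This determines the approximability of the consensus number of Hendrickx, Jungers, Olshevsky and Vankeerberghen, whose complexity they left open. Hardness within every factor below two also holds for one-peer communication on networks of maximum degree three.

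## 1. Introduction

In data-parallel training, $n$ agents repeatedly average their local values. The simplest exact method sums the values along a tree and broadcasts the result. With one peer per round on a complete network, this takes $2\lceil\log_2 n\rceil$ rounds. The algorithm of Bar-Noy et al. (1993) takes $\lceil\log_2 n\rceil$, which is optimal. Ding et al. (2023) call it CECA, extend it to pairwise exchanges for even $n$, and build a decentralized SGD method on it. They point out that their approach relies on a network without connection constraints.

The same factor of two appears on a general graph. If agents may contact all their neighbors, averaging needs at least $\mathrm{diam}(G)$ rounds, and the tree method takes at most $2\,\mathrm{diam}(G)$. Georgopoulos (2011) conjectured that the diameter always suffices. Hendrickx et al. (2014) disproved this, named the optimum the *consensus number*, and asked whether it can be computed efficiently.

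The design problem also arises in practice. Cai et al. (2021) synthesize collective schedules with a satisfiability solver. Yang (2026) gives efficient bandwidth-optimal constructions and identifies delay-optimal schedules as a next step.

**Table 1.** Designing exact consensus algorithms. The last two rows assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for nonnegative weights, and Assumption 2.2 for arbitrary weights.

| Network | Peers per round | Result |
|---|---|---|
| Complete (Bar-Noy et al., 1993; Ding et al., 2023) | one | optimal schedule |
| Tree or distance-regular (Georgopoulos, 2011; Hendrickx et al., 2014) | all neighbors | optimal schedule |
| Arbitrary (tree method) | all neighbors | within factor $2$ |
| **Arbitrary (this paper)** | all neighbors | **factor $2-\delta$ is intractable** |
| **Maximum degree three (this paper)** | one | **factor $2-\delta$ is intractable** |

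This leads to the following question. *Given a network, can we efficiently find an exact consensus algorithm whose round count is within a factor smaller than two of the best possible?* The answer is negative.

### 1.1 Contributions

- We construct networks of diameter at most $D$ on which averaging in fewer than $2D-8$ rounds requires solving an embedded combinatorial problem. If that problem has a short solution, then $D$ ordinary gossip steps suffice.
- We embed the minimum distance problem for linear codes. This shows that two is the exact approximation threshold for nonnegative weights and for polynomially bounded signed weights.
- We obtain the same threshold for arbitrary real weights from pseudorandom functions. We also transfer the hardness to the 1-port and 2-port models of CECA.

**Notes.** The results concern linear algorithms on worst-case networks. The reductions have polynomial size, with an exponent that grows quickly with $D$. For weights of unrestricted magnitude and sign, we prove cryptographic hardness but not NP-hardness. We make no claim about the convergence of SGD with inexact averaging.

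## 2. Preliminary and Related Work

### 2.1 Preliminary

**Problem.** The agents are the $n$ vertices of a connected undirected graph $G$, which is known to the designer. Agent $i$ holds $x_i\in\mathbb R$. Every agent must output $\frac1n\sum_i x_i$.

**Communication matrices.** A matrix $W$ *complies* with $G$ if $W_{ij}=0$ for all distinct nonadjacent $i,j$. The consensus number $\tau(G)$ is the least $T$ for which there are compliant real matrices with
$$W_T\cdots W_1=\tfrac1n\mathbf 1\mathbf 1^\top. \tag{1}$$
Let $\tau_+(G)$ be the same quantity for row-stochastic matrices. A breadth-first spanning tree gives
$$\mathrm{diam}(G)\le\tau(G)\le\tau_+(G)\le2\,\mathrm{diam}(G). \tag{2}$$

**Communication models.** In a *linear algorithm with message size $B$*, each agent sends up to $B$ real numbers to each neighbor per round. Different neighbors may receive different numbers. Every transmitted number and every output is a fixed linear combination of the agent's input and all numbers it received earlier. The coefficients are the *weights*. The algorithm is *exact* if all outputs equal the average for all inputs.

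The one-peer models have $B=1$. In the *1-port model* the edges used in a round form a matching. In the *2-port model* each agent sends to at most one neighbor and receives from at most one. CECA is an exact one-peer algorithm with nonnegative weights.

**Normalization.** Nonnegative weights can always be taken in $[0,1]$. Call the value of a number on the all-ones input its *mass*. Discard numbers of mass zero and divide the others by their masses. Every combination becomes convex, and the outputs, which have mass one, are unchanged. The same rescaling makes a nonnegative solution of (1) row-stochastic, after rows of mass zero are replaced by identity rows.

**Assumptions.** The main reduction starts from the following theorem.

**Theorem 2.1** (Dumer et al., 2003; deterministic reduction by Cheng and Wan, 2012). *For every constant $K>1$, the following problem is NP-hard. Given a linear code $\mathcal K\subseteq\mathbb F_2^q$ and an integer $1\le w\le q$, distinguish between:*

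- *YES: some nonzero codeword has weight at most $w$;*
- *NO: every nonzero codeword has weight greater than $Kw$.*

The next assumption is used only for unrestricted weights.

**Assumption 2.2** (Pseudorandom formulas). There is a keyed family of functions $\{\pm1\}^\ell\to\{0,1\}$, computed by Boolean formulas of depth $O(\log\ell)$, that no randomized polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

Naor and Reingold (2004) derive this from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption.

**Notations.** Fix an integer $m\ge2$, and put $D=4m+3$ and $r=2^m$. The size parameter $\lambda$ is a sufficiently large integer. We write $J$ for an all-ones matrix and $\|\cdot\|_{\max}$ for the largest absolute entry.

### 2.2 Related work

**Exact consensus.** Ying et al. (2021), Ding et al. (2023) and Takezawa et al. (2023) construct finite-time topologies when the designer may choose any links. The closest work on prescribed graphs is Hendrickx et al. (2014), whose counterexample has diameter two and consensus number three. Rai and Dey (2012) study the related problem of delivering a sum through an acyclic network.

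**Hardness of network problems.** One-peer broadcast is hard to approximate because of contention at vertices (Elkin and Kortsarz, 2005). Our main theorem allows all links to operate simultaneously, so its difficulty lies in counting each input exactly once. Our graph borrows an idea from the diameter reductions of Dalirrooyfard et al. (2021): vertices store tuples together with witnesses that a short walk cannot discard.

**Proof techniques.** The decompositions in §4 are a form of monotone span program (Gál, 2001). The observation that a light parity check survives sparse corruption appears in Alekhnovich (2003), and Barta et al. (2020) combine it with the minimum distance problem. Our truncated Fourier functional follows pseudo-calibration (Barak et al., 2016). We also use Occam's razor (Blumer et al., 1987) and barycentric spanners (Awerbuch and Kleinberg, 2004). The cryptographic reduction follows the approach to hardness of learning of Kearns and Valiant (1994).

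## 3. Networks with Hidden Fast Consensus

### 3.1 Network construction

**Auxiliary variables.** A *source word* is a vector $a\in\{\pm1\}^\ell$, and a *sink word* is a vector $c\in\{0,\pm1\}^\ell$. They *conflict* at position $i$ if $a_ic_i=-1$.

A *level* consists of nonempty lists $\mathcal A$ of source words and $\mathcal C$ of sink words, such that every source–sink pair conflicts somewhere. The list entries are called *atoms*. Repeated words count as different atoms. A level is *easy* if $\mathcal A\times\mathcal C$ can be partitioned into at most $\lambda$ product sets, each having one position at which all its pairs conflict.

The construction takes $m$ levels $(\mathcal A_g,\mathcal C_g)$ with
$$\ell\le\lambda,\qquad |\mathcal A_g|,|\mathcal C_g|\le N_g:=\lambda^{\beta^g}.$$
The integer $\beta=\beta(m)$ is fixed in Lemma 4.2. Put $N_0=\lambda$ and $S_g=N_g^{1/4}$.

A *source terminal* is a tuple in $\prod_g\mathcal A_g$, and a *sink terminal* is a tuple in $\prod_g\mathcal C_g$. For a set $F$ of terminals, let $F|_g$ be the set of their level-$g$ atoms.

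If $|F|\le r$, a *level-$g$ certificate* for $F$ consists of:

- a set $P$ of at most $r^2$ positions in which every source–sink pair from $F|_g$ has a conflict;
- the set of restrictions to $P$ of the source atoms in $F|_g$, and the corresponding set for the sink atoms.

A certificate always exists. An atom *fits* it if the atom's restriction to $P$ belongs to the set of its kind. There are $O_m(\lambda^{r^2})$ possible certificates.

**Main idea.** The graph is arranged by height, with the terminals at the top. Two vertices can meet lower down by agreeing on a certificate. A walk that changes its certificate must climb a long way back, so short walks cannot do so. Separate levels serve separate heights, which keeps every pair of vertices within distance $D$.

**Main construction.** A *thread* is a chain of nonempty sets of terminals
$$F_{m+1}\subseteq F_m\subseteq\cdots\subseteq F_1,\qquad |F_g|\le2^{m+1-g},$$
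together with a level-$g$ certificate $\kappa_g$ for $F_g$, for each $g\le m$. At height $y\in\{0,\ldots,4m\}$, say that
$$\text{index }g\text{ is visible if }2g-1\le y<4g,\qquad \text{level }j\text{ is readable if }y\ge2j+2.$$
The *view* of the thread at height $y$ records $y$ and, for each visible $g$, the certificate $\kappa_g$ (if $g\le m$) and the sets $F_g|_j$ for all readable $j$.

The *skeleton* has the distinct views as its vertices. Two vertices are adjacent if they are views of one thread at consecutive heights. There is one vertex at height zero. The vertices at height $4m$ correspond exactly to the terminals.

The network $G$ replaces each skeleton vertex by a clique of $R=\lambda^{r^2+1}$ agents, and each skeleton edge by a complete bipartite graph. Enumerating the threads constructs $G$ in time polynomial in $\lambda$. Its size satisfies
$$\lambda\le n\le\lambda^{1/\gamma} \tag{3}$$
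for a constant $\gamma=\gamma(m)>0$.

### 3.2 Communication patterns

The next two lemmas are proved in Appendix A.

**Lemma 3.1** (Fast schedule). *The graph $G$ has diameter at most $D$. If every level is easy, then $\tau_+(G)\le D$.*

**Lemma 3.2** (Short walks). *Consider a skeleton walk of length at most $8m-3$ from a source terminal $\sigma$ to a sink terminal $\sigma'$. Let $\mu$ be its lowest height, and put $h=\lceil\mu/2\rceil$. Then $2\le\mu\le2m$. All vertices of the walk with height at most $2h+1$ record the same certificate $\kappa_h$, and both $\sigma_h$ and $\sigma'_h$ fit it.*

## 4. Hardness of Optimal Exact Consensus

**Challenges.** A lower bound must handle algorithms that use several levels together, code across messages and cancel unwanted terms. The levels must also be generated without knowing whether they are easy. We first turn any fast algorithm into an algebraic identity, and then eliminate its levels one at a time.

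### 4.1 Reduction development

**From a code to a network.** Take an instance $(\mathcal K,w)$ of Theorem 2.1, with $K$ even and $q$ large. Set $\ell=q^3$ and $\lambda=q^5$. Choose a dyadic rational $\rho$ with $O(\log q)$ bits such that
$$q^{-1}\le\rho^w\le q^{-1/2}.$$
For each level $g$, independently sample $N_g$ words of each kind.

- A source word consists of $q^2$ independent uniform codewords of $\mathcal K^\perp$, with each bit $x$ written as $(-1)^x$.
- A sink word has independent entries. Each is zero with probability $1-\rho$ and a uniform sign otherwise.

A given pair has no conflict with probability $(1-\rho/2)^\ell\le e^{-q^2/2}$. Hence the lists are levels with probability $1-o(1)$. The reduction then outputs $G$, and otherwise outputs a fixed graph.

**From an algorithm to an identity.**

**Definition 4.1.** A *decomposition of depth $j$* has disjoint index sets $Z_1,\ldots,Z_j$ satisfying
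$$\bigl(1+|Z_1|+\cdots+|Z_g|\bigr)N_1\cdots N_{g-1}\le S_g\qquad(g\le j). \tag{4}$$
Each $z\in Z_g$ has a *tag* $(i,b)\in\{1,\ldots,\ell\}\times\{\pm1\}$ and real functions $U_z$ on $\mathcal A_1\times\cdots\times\mathcal A_j$ and $V_z$ on $\mathcal C_1\times\cdots\times\mathcal C_j$. They satisfy
$$U_z(\sigma)=0\ \text{ unless }(\sigma_g)_i=b,\qquad V_z(\sigma')=0\ \text{ unless }(\sigma'_g)_i=-b. \tag{5}$$
The *magnitude* is the largest absolute value of these functions. The *error* is
$$\max_{\sigma,\sigma'}\Bigl|1-\sum_zU_z(\sigma)V_z(\sigma')\Bigr|.$$
At depth zero the sum is empty, so the error is one.

**Lemma 4.2** (Decomposition). *For a suitable $\beta=\beta(m)$, every exact linear algorithm on $G$ with message size at most $\lambda$ and at most $8m-3$ rounds yields a decomposition of depth $m$ and error zero. If its weights are at most $n^A$ in absolute value, where $A\ge0$, the magnitude is at most $n^{8m(A+3)}$.*

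### 4.2 Hardness analysis

**Removing a level.** Put $d=Kw/2$ and $\theta=q^{-K/8}$. For a sink word $c$ and a real function $f$ on source words, define
$$L_c(f)=\sum_{|I|\le d}\widehat f(I)\,c^I,\qquad \widehat f(I)=\mathbb E_a[f(a)a^I].$$
Here $a^I=\prod_{i\in I}a_i$, and expectations refer to the distributions in §4.1.

**Lemma 4.3** (Approximate evaluation). *For a NO instance, $L_c(1)=1$ and $\mathbb E_c[L_c(f)^2]\le\mathbb E_a[f^2]$. If $f$ vanishes whenever $a_i\ne b$, then*
$$\mathbb E_c\bigl[L_c(f)^2\,\mathbf 1\{c_i=-b\}\bigr]\le\theta^2\,\mathbb E_a[f^2].$$

**Lemma 4.4** (Elimination). *Take a NO instance, and fix $1\le j\le m$, $1\le H\le1/\theta$ and $\varepsilon\ge0$. With probability $1-o(1)$ over level $j$, the following holds whatever the other levels are. Every decomposition of depth $j$, magnitude at most $H$ and error at most $\varepsilon$ yields one of depth $j-1$, magnitude at most $4N_jH$ and error at most $4N_j(\varepsilon+H^2\theta)$.*

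**Remark 4.5.** The functional $L_c$ behaves like evaluation at a source word that has no conflict with $c$. At such a pair, every term belonging to that level would vanish. No such pair occurs in the sample. However, (4) makes a decomposition too small to memorize the sample, so it must extend to most words of the underlying distributions, where $L_c$ can be applied.

**Hardness property.** Call a graph *fast* if $\tau_+(G)\le D$. Call it *$(B,H)$-slow* if every exact linear algorithm with message size at most $B$ and weights of absolute value at most $H$ needs at least $2D-8$ rounds.

**Theorem 4.6** (Factor-two hardness). *Let $D=4m+3$ with $m\ge2$. There is $\gamma>0$ such that the following statements hold for graphs of diameter at most $D$.*

1. *For every fixed $A\ge0$, distinguishing fast graphs from $(n^\gamma,n^A)$-slow graphs is NP-hard under randomized polynomial-time reductions.*
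2. *Under Assumption 2.2, no randomized polynomial-time algorithm distinguishes fast graphs from $(n^\gamma,\infty)$-slow graphs.*

The lemmas and the theorem are proved in Appendix B. Since $(2D-8)/D\to2$, the theorem matches the upper bound (2).

**Corollary 4.7.** *Fix $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\tau_+$ within a factor $2-\delta$. The same holds for the optimal round count of linear algorithms with $B=1$ and weights bounded by $n^A$, for any fixed $A\ge0$. Under Assumption 2.2, it holds for the consensus number $\tau$.*

**Theorem 4.8** (One-peer communication). *Fix $\delta>0$ and consider graphs of maximum degree three, in either the 1-port or the 2-port model. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal round count of exact linear algorithms with nonnegative weights cannot be approximated within $2-\delta$ in polynomial time. Under Assumption 2.2, the same holds for arbitrary weights.*

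The proof is in Appendix C.

**Remark 4.9.** The fast graphs in Theorem 4.6 need only one stored number per agent and convex combinations. Auxiliary variables of the kind used by CECA do not help on the slow graphs. Since a schedule with rational weights can be checked efficiently, finding a short one is also hard, even when one is promised to exist.

## 5. Conclusion

CECA halves the round count of the tree method on complete networks. On general networks with all links active, the tree method already has the best approximation ratio available to an efficient designer, under standard complexity assumptions. Efficient extensions of CECA must therefore use structure in the network. It remains open whether NP-hardness holds for unrestricted real weights, and which natural graph classes admit a ratio below two.

## Appendix A. Properties of the network

### A.1 Proof of Lemma 3.1

**Step I: parents.** For a skeleton vertex $v$ of height $y$, put $h=\lfloor y/4\rfloor$. For $1\le j\le h$, the set $\phi_j(v)=F_{h+1}|_j$ is part of the view.

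If $y\ge1$, then $v$ has a neighbor at height $y-1$ with the same $\phi_j$ for all $j\le\lfloor(y-1)/4\rfloor$. When $4\nmid y$, take the next view of any thread through $v$. When $y=4h$, first replace $F_1,\ldots,F_h$ by $F_{h+1}$, with any valid certificates. This leaves $v$ unchanged, because these indices are not visible at $v$. Fix one such neighbor as the *parent* of $v$.

**Step II: meeting.** Let $v,v'$ have height $4h\ge4$, and choose a thread through each. In both threads replace $F_1,\ldots,F_h$ by $F_{h+1}\cup F'_{h+1}$, and use the same certificates $\kappa_1,\ldots,\kappa_h$. The size bounds still hold, and $v,v'$ are unchanged. The two views at height $2h$ now coincide, because only indices at most $h$ are visible there. This gives descending routes from $v$ and $v'$ to a common vertex.

For arbitrary heights $y,y'$, put $h=\lfloor\min(y,y')/4\rfloor$. Follow parents to height $4h$, and then use these routes. If $h=0$, the parents already lead to the same vertex. The total length is
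$$y+y'-4h\le4m+3=D. \tag{6}$$
This proves the diameter bound.

**Step III: summation at height $4h$.** Assume that the levels are easy, and fix their partitions. For an ordered pair $(v,v')$ at height $4h\ge4$, list $\phi_h(v)$ and $\phi_h(v')$ in a fixed order. The two lists have at most $r$ entries in total. The *record* of the pair specifies:

- the lengths of the lists and the kind of each entry;
- for every source entry and sink entry, the part of the level-$h$ partition containing that pair;
- the restrictions of all entries to the conflict positions of these parts.

There are $O_m(\lambda^{r^2})$ records. Each determines a level-$h$ certificate for $F_{h+1}\cup F'_{h+1}$.

Classify the pairs by their record and by the sets $\phi_j(v),\phi_j(v')$ for $j<h$. Each condition defines a product set, so every class has the form $X\times Y$.

In Step II, use the certificate $\kappa_h$ given by the record. For $g<h$, choose $\kappa_g$ as a fixed function of $\phi_g(v)\cup\phi_g(v')$. All pairs in a class then meet at the same vertex. The union of the routes from $X$ contains a tree leading from $X$ to that vertex: choose one downward edge at each of its other vertices. The same holds for $Y$.

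Sum the values of $X$ down the first tree and copy the result up the second. Each $v'$ adds the results it receives. The classes partition the ordered pairs, so $v'$ obtains the total at height $4h$ after $4h$ rounds.

Every route vertex below height $4h$ records $\phi_j(v)\cup\phi_j(v')$ for all $j<h$. It therefore serves at most $4^{rm}$ classes per record, and $O_m(\lambda^{r^2})$ registers suffice for it. A vertex at height $4h$ needs only one register, which its neighbors read in the first round and which receives the total in the last.

**Step IV: the matrices.** For each ordered pair of heights $(y,y')$, use separate registers to do the following. Sum the inputs at height $y$ along parents to height $4h$, where $h=\lfloor\min(y,y')/4\rfloor$. Apply Step III if $h\ge1$. Then copy the total along reversed parent edges to height $y'$.

By (6), after $D$ rounds every vertex holds the total input of every height. At most $R$ registers per vertex are used. Each update is a sum of registers at the same or adjacent vertices.

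Identify the registers of a vertex with the agents of its clique. Each round becomes a nonnegative matrix complying with $G$. Initially each clique sums its inputs and loads its registers. Finally it adds the totals, divides by $n$ and gives the result to its agents. These two operations act within cliques, so they can be absorbed into the first and last matrices. Normalization as in §2.1 completes the proof. ∎

### A.2 Proof of Lemma 3.2

Reaching height one would require length at least $8m-2$, so $\mu\ge2$. At all heights at least $2m+1$, the set $F_{m+1}|_1$ is recorded. It cannot change along edges at these heights, and it differs at $\sigma$ and $\sigma'$. Thus $\mu\le2m$.

For $h\le g\le m$, the walk cannot visit, in this order, heights
$$\text{at most }2g+1,\qquad\text{at least }4g,\qquad\text{at most }2h. \tag{7}$$
Otherwise its length would be at least
$$(4m-2g-1)+(2g-1)+(4g-2h)+(4m-2h)\ge8m-2.$$
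The same holds for the reversed walk. Taking $g=h$ shows that, between its first and last visits to height $2h+1$, the walk stays in $[2h-1,4h)$. Index $h$ is visible throughout this interval, so $\kappa_h$ is constant there.

For $h+1\le g\le m+1$, let $\omega_g$ be a thread generating the edge by which the walk first reaches height $2g-1$. We show by downward induction that $\sigma_h\in F_g|_h$ in $\omega_g$.

For $g=m+1$, all earlier vertices have height at least $2m+2$, so they all record $F_{m+1}|_h=\{\sigma_h\}$.

Suppose the claim holds for $g+1$, where $g\ge h+1$. In $\omega_{g+1}$ we have $\sigma_h\in F_{g+1}|_h\subseteq F_g|_h$. From the first visit to height $2g+1$ until just before the first visit to height $2g-1$, the walk stays in $[2g,4g)$, by (7). Index $g$ is visible and level $h$ is readable throughout. Hence $F_g|_h$ is unchanged, which proves the claim for $g$.

In $\omega_{h+1}$ we obtain $\sigma_h\in F_{h+1}|_h\subseteq F_h|_h$. Thus $\sigma_h$ fits the certificate recorded at the first visit to height $2h+1$. Reversing the walk gives the statement for $\sigma'_h$. ∎

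## Appendix B. Proofs of the hardness results

### B.1 Proof of Lemma 4.2

Choose one agent in each terminal clique, and consider the linear map from source inputs to sink outputs. Its matrix is $J/n$.

A *level-$h$ message* is a single number sent from height $2h+1$ to height $2h$, where $1\le h\le m$. Replace all these messages by zero. By Lemma 3.2 the map becomes zero.

Now restore the messages one at a time, in order of decreasing level. Each restoration changes $n$ times the matrix by a product $U(\sigma)V(\sigma')$. Here $U(\sigma)$ is the coefficient of input $\sigma$ in the restored message, and $V(\sigma')$ is $n$ times the coefficient of that message in output $\sigma'$. The products sum to one. Discard those that vanish identically.

Suppose $U(\sigma)V(\sigma')\ne0$ for a level-$h$ message. Then there is a skeleton walk of length at most $8m-3$ from $\sigma$ to $\sigma'$ through the edge carrying it. Messages of lower levels are still suppressed, so the lowest height is $2h-1$ or $2h$. (For $h=1$, use $\mu\ge2$.) By Lemma 3.2, both atoms fit the certificate $\kappa_h$ on that edge.

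Split $U$ and $V$ according to the restriction of the level-$h$ atom to the certificate's positions. This gives at most $r^2$ products. In each product the two restrictions conflict at some position, which supplies a tag satisfying (5).

An edge between heights $2h+1$ and $2h$ is determined by the certificates of a generating thread and its sets $F_g|_j$ with $j<h$. Since $\sum_g|F_g|\le2r$, there are at most $O_m(\lambda^{mr^2})(2N_{h-1})^{2rm}$ such edges. Each carries at most $8mR^2\lambda$ level-$h$ messages. Hence $|Z_h|\le N_{h-1}^{\beta'}$, where the integer $\beta'$ depends only on $m$. Taking $\beta=4(\beta'+m+1)$ gives (4).

Finally, each computed number is a combination of at most $n^3$ earlier numbers. A chain of dependencies contains at most $8m-2$ combinations. With weights bounded by $n^A$, the magnitude is therefore at most $n\cdot n^{(A+3)(8m-2)}\le n^{8m(A+3)}$. ∎

### B.2 Proof of Lemma 4.3

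In a NO instance, $\mathcal K^{q^2}$ has no nonzero word of weight at most $2d$. Thus $\mathbb E_a[a^I]=0$ for $0<|I|\le2d$. It follows that $L_c(1)=1$, and that the functions $a^I$ with $|I|\le d$ are orthonormal.

The functions $c^I$ are orthogonal, with squared norms $\rho^{|I|}$. Bessel's inequality gives
$$\mathbb E_c[L_c(f)^2]=\sum_{|I|\le d}\rho^{|I|}\widehat f(I)^2\le\mathbb E_a[f^2].$$

Suppose $f$ is supported on $a_i=b$. For $i\notin I$ we have $\widehat f(I\cup\{i\})=b\widehat f(I)$. When $c_i=-b$, the terms indexed by $I$ and $I\cup\{i\}$ cancel, leaving
$$L_c(f)=\sum_{|I|=d,\ i\notin I}\widehat f(I)c^I.$$
The right side has second moment at most $\rho^d\,\mathbb E_a[f^2]$, and $\rho^d\le q^{-K/4}=\theta^2$. ∎

### B.3 Proof of Lemma 4.4

Write $S=S_j$, so that $N_j=S^4$ and $S\ge\lambda$. Fixing the level-$j$ atoms turns the decomposition into matrices $\mathbf U(a)$ and $\mathbf V(c)$. Their rows are indexed by tuples of lower-level atoms, and their columns by $Z_1\cup\cdots\cup Z_j$. By (4), each has fewer than $S$ entries and at most $S$ rows. For all sampled $a,c$,
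$$\|\mathbf U(a)\mathbf V(c)^\top-J\|_{\max}\le\varepsilon.$$

Condition (5) gives each matrix entry a *mark*. In a column of $Z_j$, the mark is the tag of that column. In any other column, it is "zero" or "free", according to the lower-level atoms. A matrix *respects* a word if it has the zeros that its marks require for that word.

**Step I: a short description.** Round the entries of every $\mathbf V(c)$ toward zero to multiples of $\theta$. This preserves zeros, and the error is now at most
$$\varepsilon'=\varepsilon+SH\theta.$$
Among the vectors $(\mathbf V(c),1)$, choose a basis of their span with maximum volume. Denote it by $(\mathbf V_t,1)$, $1\le t\le p$, where $p\le S$. By Cramer's rule, every sampled $\mathbf V(c)$ has the form
$$\sum_t\alpha_t\mathbf V_t,\qquad \sum_t\alpha_t=1,\qquad|\alpha_t|\le1. \tag{8}$$

A *description* consists of the matrix shapes, the marks and $\mathbf V_1,\ldots,\mathbf V_p$. Since $H/\theta\le\lambda^{O(1)}$, there are $\exp(O(S^2\log\lambda))$ possible descriptions. This collection does not depend on the samples.

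Given a description, define good words as follows.

- A sink word is *good* if some matrix of the form (8) respects it.
- A source word is *good* if some matrix $\mathbf U$ respects it, has entries bounded by $H$, and satisfies $\|\mathbf U\mathbf V_t^\top-J\|_{\max}\le\varepsilon'$ for all $t$.

All sampled words are good for the description just constructed.

**Step II: passing to the distributions.** Suppose that a description has bad words of probability greater than $1/100$ in either distribution. The probability that all samples are good for it is at most $e^{-S^4/100}$. By a union bound, with probability $1-o(1)$ no such description has only good samples. Assume this event.

For each good source word $a$, choose a witnessing matrix $\mathbf U(a)$. Set $\mathbf U(a)=0$ for bad words, and let $\chi$ be the indicator of the good words. The matrices
$$\mathbf E_t(a)=\mathbf U(a)\mathbf V_t^\top-\chi(a)J$$
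have entries bounded by $\varepsilon'$. Together they have at most $S^3$ entries.

**Step III: choosing a sink word.** Apply $L_c$ entrywise. We claim that some $c$ satisfies all of the following.

1. The word $c$ is good.
2. $L_c(\chi)\ge1/2$.
3. $\|L_c(\mathbf U)\|_{\max}\le SH$.
4. $\|L_c(\mathbf E_t)\|_{\max}\le S^2\varepsilon'$ for every $t$.
5. In each column of $Z_j$ whose tag $(i,b)$ has $c_i=-b$, the entries of $L_c(\mathbf U)$ are bounded by $SH\theta$.

Draw $c$ from the sink distribution. Property 1 fails with probability at most $1/100$. Lemma 4.3 gives $\mathbb E_c[L_c(1-\chi)^2]\le1/100$, so property 2 fails with probability at most $4/100$.

For properties 3, 4 and 5, the sums of squares of the relevant entries have expectations at most $SH^2$, $S^3\varepsilon'^2$ and $SH^2\theta^2$, respectively. By Markov's inequality, each property fails with probability at most $1/S$. The failure probabilities sum to less than one, which proves the claim.

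**Step IV: deleting the level.** Let $\mathbf V^*=\sum_t\alpha_t\mathbf V_t$ witness that $c$ is good, and put $\mathbf U^*=L_c(\mathbf U)/L_c(\chi)$. Their entries are bounded by $SH$ and $2SH$, respectively. Both retain all zeros required by the lower levels. By linearity,
$$\|\mathbf U^*\mathbf V^{*\top}-J\|_{\max}
=\frac{\bigl\|\sum_t\alpha_tL_c(\mathbf E_t)\bigr\|_{\max}}{L_c(\chi)}
\le2S^3\varepsilon'.$$

In each column of $Z_j$, either $\mathbf V^*$ vanishes or property 5 applies. Deleting these columns changes an entry of the product by at most $S(2SH\theta)(SH)$. What remains is a decomposition of depth $j-1$ with error at most
$$2S^3(\varepsilon+SH\theta+H^2\theta)\le4N_j(\varepsilon+H^2\theta)$$
and magnitude at most $2SH\le4N_jH$. ∎

### B.4 Proof of Theorem 4.6(1)

Put $N=N_m$ and $H_0=\lambda^{8m(A+3)/\gamma}$. These are powers of $\lambda$ whose exponents do not depend on $K$, whereas $\theta=\lambda^{-K/40}$. Fix an even constant $K$ large enough that
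$$m(4N)^{3m}H_0^2\,\theta<1 \tag{9}$$
for all large $\lambda$. Apply the reduction of §4.1.

**YES instances.** Let $I$ be the support of a nonzero codeword of weight at most $w$. In every block of a source word, the product of the entries on $I$ is $1$. In a block of a sink word, this product is $-1$ with probability at least $\rho^w/2\ge1/(2q)$. A sink word has no such block with probability at most $e^{-q/2}$. Thus, with probability $1-o(1)$, every sampled sink word has one.

Consider two parties holding a source atom and a sink atom. The second announces its first such block. They then bisect $I$ repeatedly. Both announce their products on the first half, and they continue with a half on which their products differ. This ends at a conflict position.

The pairs giving any one transcript form a product set. There are at most $q^2\,4^{\lceil\log_2q\rceil}\le\lambda$ transcripts. Every level is therefore easy, and $G$ is fast by Lemma 3.1.

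**NO instances.** Apply Lemma 4.4 for $j=m,\ldots,1$, with bounds determined in advance by starting from magnitude $H_0$ and error zero. All magnitude bounds are at most $(4N)^mH_0\le1/\theta$. With probability $1-o(1)$, all $m$ conclusions hold.

Suppose $G$ is not $(n^\gamma,n^A)$-slow. Then an exact algorithm with these resources takes at most $2D-9=8m-3$ rounds. By (3) and Lemma 4.2, it yields a decomposition with error zero and magnitude at most $H_0$. The $m$ eliminations give a decomposition of depth zero with error at most the left side of (9). This is impossible, since that error equals one. ∎

### B.5 Proof of Theorem 4.6(2)

We use two published facts.

- A formula of fan-in two and depth $s$ for $f$ gives a partition of $f^{-1}(0)\times f^{-1}(1)$ into at most $2^s$ product sets, each with a position at which all its pairs differ (Karchmer and Wigderson, 1990).
- A list of $M$ polynomials of degree at most $s$ in $k$ variables has at most $\binom{Ms+k}{k}\le(Ms+1)^k$ patterns of zero and nonzero values (Rónyai et al., 2001).

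Choose $\lambda=\ell^{O(1)}$ to be at least $\ell$ and at least the partition size for the family in Assumption 2.2. Given an oracle $f$, form level $j$ from the first $N_j$ words of $\{\pm1\}^\ell$. Those with $f=0$ are source words and those with $f=1$ are sink words. With probability $1-o(1)$ all lists are nonempty when $f$ is random, and hence also when it is pseudorandom.

If $f$ belongs to the keyed family, every level is easy and $G$ is fast. It remains to show that a random $f$ makes $G$ $(n^\gamma,\infty)$-slow with probability $1-o(1)$. By Lemma 4.2, it suffices to eliminate each level while keeping the error zero.

Take a decomposition of depth $j$ and error zero, with $S,\mathbf U(a),\mathbf V(c)$ as in B.3. Without rounding, choose $\mathbf V_1,\ldots,\mathbf V_S$ among the sampled sink matrices so that they span the same affine space. Repetitions are allowed. Call a word $x$ *good* if some affine combination of these matrices vanishes in every column of $Z_j$ whose tag $(i,b)$ has $x_i=b$. Every sink word of the level is good.

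Arrange the vectors $(\mathbf V_t,1)$ as the columns of an $S\times S$ matrix, padding with zero rows. A word is good exactly when the all-ones row is outside the span of the rows required to vanish. The set of good words is therefore determined by the tags of the rows and by which minors vanish. There are at most $4^S$ minors, each of degree at most $S$. The number of possible good sets is at most
$$(2\ell+1)^S(4^SS+1)^{S^2}=2^{O(S^3)}.$$

The sink words form a uniformly random subset of $N_j=S^4$ fixed words. With probability $1-o(1)$, this subset is not the restriction of any possible good set. Some source word $a$ of the level must then be good, with a witness $\mathbf V^*$.

Since $\mathbf V^*$ is an affine combination of sink matrices, $\mathbf U(a)\mathbf V^{*\top}=J$. In a column of $Z_j$ with tag $(i,b)$, the matrix $\mathbf V^*$ vanishes if $a_i=b$, and $\mathbf U(a)$ vanishes otherwise. The lower-level zeros are preserved. Deleting these columns gives a decomposition of depth $j-1$ and error zero.

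Repeating this for all levels would give error zero at depth zero, which is impossible. Hence $G$ is slow. An algorithm distinguishing fast from slow graphs would therefore distinguish the two oracles, contrary to Assumption 2.2. ∎

## Appendix C. Proof of Theorem 4.8

Take a graph $G$ from Theorem 4.6. Put $s=\lceil\log_2n\rceil$ and $\Lambda=2Ds+1$, so that $\Lambda\le n^\gamma$ for large $n$. Replace each vertex by a rooted binary tree of depth at most $s$, with one leaf per incident edge. Replace each edge by a path of $\Lambda$ edges between the corresponding leaves. The resulting graph $G'$ has polynomial size and maximum degree three.

**Fast instances.** Number the edges of each path $1,\ldots,\Lambda$, and activate each in the rounds of the same parity. Properly color the tree edges with three colors, and activate the colors cyclically in even rounds. Since $\Lambda$ is odd, the active edges always form a matching. A number crosses a tree edge within six rounds. It crosses a whole path, in either direction, within $\Lambda+1$ rounds.

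To simulate one matrix in (1), each root copies its value to its leaves. The values cross the paths, and their weighted sums return to the roots. This takes at most $\Lambda+12s+1$ rounds. One initial phase of this length collects all inputs of $G'$ at the roots. One final phase distributes the result, rescaled by $n/|V(G')|$. Thus $G'$ has an exact nonnegative 1-port algorithm with at most
$$(D+2)(\Lambda+12s+1)$$
rounds. This is also a 2-port algorithm.

**Slow instances.** Consider any exact $T$-round linear algorithm on $G'$ with message size one. Set the inputs outside the roots to zero. Each agent of $G$ simulates its own tree. In its $t$-th round, it sends each neighbor everything that the tree put into the connecting path during rounds $(t-1)\Lambda+1,\ldots,t\Lambda$.

What a path delivers in round $k$ depends on the far tree only through its transmissions up to round $k-\Lambda+1$. Hence, after $t$ rounds on $G$, each agent can compute its deliveries through round $(t+1)\Lambda-1$ and its transmissions through round $(t+1)\Lambda$.

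After rescaling the outputs, this is an exact linear algorithm on $G$ with message size $\Lambda$ and $\lfloor T/\Lambda\rfloor$ rounds. If the original weights are nonnegative, so are the new ones, and they can be normalized to $[0,1]$. The appropriate part of Theorem 4.6 therefore gives $T\ge(2D-8)\Lambda$.

The ratio between the slow and fast bounds is at least
$$\frac{2D-8}{(D+2)(1+7/D)},$$
which exceeds $2-\delta$ for sufficiently large $D$. ∎
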